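\documentclass[conference,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ns}[1]{\bar{s}_{#1}}
\newcommand{\mbar}[1]{\bar{m}_{#1}}
\newcommand{\qmax}[1]{q_{#1}^{\mathsf{max}}}
\newcommand{\jc}[1]{\jmath_{#1}^{\mathsf{c}}}
\newcommand{\jq}[1]{\jmath_{#1}^{\mathsf{q}}}
\newcommand{\Dmax}{D^{\mathsf{max}}}
\newcommand{\Jlb}{J^{\mathsf{lb}}}
\newcommand{\Elb}{E^{\mathsf{lb}}}
\newcommand{\Eone}{E^{\mathsf{one}}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\bad}{\mathsf{bad}}
\renewcommand{\paragraph}[1]{\par\smallskip\textbf{#1}.\hspace{1ex}}

\title{Cost minimization of service chains is PSPACE-hard \\ even with a constant input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A service chain hosted in the cloud can save money by switching machines off and letting requests wait in buffers, as long as an end-to-end deadline is kept. Millnert, Eker and Bini posed this trade-off as an optimization problem with a constant input rate. They gave two designs, in both of which every function switches one extra machine. We determine how far one can go beyond these designs, comparing schedules by their \emph{overhead}, the cost in excess of the work itself. If all buffers have the same price, one extra machine per function suffices to come within a factor $n$ of the optimal overhead on a chain of $n$ functions, and a loss of order $n$ can occur. With arbitrary parameters written in binary, it is PSPACE-hard to approximate the optimal overhead within a factor $2^{n^d}$ for any fixed $d$, whereas polynomial space suffices for any requested accuracy. We also construct chains in which every schedule within such a factor of the optimum runs some function with at least $2^{n/7}$ different numbers of machines. These chains, like the hard ones, use exponentially many machines and widely different prices.
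\end{abstract}

\section{Introduction}
\label{sec:intro}

Network functions such as firewalls and transcoders increasingly run on virtual machines, which are paid for only while they are on. A network service is then a chain of functions, each with a buffer and a pool of machines. The traffic rarely fills a whole number of machines. The operator must therefore either pay for idle capacity, or switch machines on and off and pay in start-ups, buffer space and delay.

Millnert, Eker and Bini~\cite{MEB16} modelled this choice as a minimization of the average cost under buffer and end-to-end (E2E) deadline constraints. For a constant input rate they proposed that each function keep a fixed pool on and switch one extra machine periodically. They derived individual periods from a linear approximation, and a common period from an exact analysis. Their benchmark is the cost $\Jlb$ of an ideal chain with fractional machines.

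This leaves two questions. How much is lost by switching only one machine per function? Can the best unrestricted schedule be found, at least approximately? Since every schedule pays $\Jlb$, we measure quality by the overhead $J-\Jlb$, which is the part of the cost $J$ that the designs in~\cite{MEB16} act on. The input is constant, the topology is a line and nothing is random, so one might expect a simple answer. However, two neighbouring functions can avoid both idling and buffering by moving together between rates that suit the machine speeds of both. We show that this coupling is rich enough to evaluate quantified Boolean formulas.

The contributions of this paper are
\begin{itemize}
\item for equal buffer prices, a lower bound on the overhead of all schedules, which one extra machine per function attains within a factor $n$, and an example where every schedule of that kind loses a factor $\Omega(n)$ (Theorem~\ref{thm:equal}),
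\item for arbitrary parameters written in binary, a proof that the problem of~\cite{MEB16} is PSPACE-hard, even if the optimal overhead is only wanted within a factor $2^{n^d}$ (Theorem~\ref{thm:hard}),
\item chains where, unconditionally, every schedule within such a factor of the optimal overhead uses exponentially many different machine counts (Theorem~\ref{thm:many}),
\item an algorithm that approximates the optimum to any accuracy in polynomial space, so that the approximation problem is PSPACE-complete (Theorem~\ref{thm:space}).
\end{itemize}
The chains in the second and third items have exponentially many machines and exponentially different prices. The inapproximability concerns the overhead and not the total cost, which is easy to approximate when all pools are large.

\subsection*{Related works}

The authors of~\cite{MEB16} went on to study feedback and admission control for forwarding graphs~\cite{MEB17a,MEB17b}, and deadlines over changing topologies~\cite{MEB19}. These works address uncertainty and variation over time. We know of no earlier hardness result for the constant-input problem, nor of a published lower bound for it other than $\Jlb$.

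The nearest classical problem is multi-stage lot sizing with constant demand. There, Roundy~\cite{Rou86} showed that periods related by powers of two come within about $2\%$ of the best of all policies. Atkins et al.~\cite{AQS92} obtained the same guarantee for assembly systems with finite, nonincreasing production rates. In a service chain the rate of a stage is any integer multiple of a machine speed, and a buffer is paid for by its peak. Our results rule out a similar guarantee for the overhead in this setting.

Finding a rate that nearly fills a whole number of machines in many functions is a simultaneous Diophantine approximation problem. Lagarias~\cite{Lag85} proved NP-hardness for such problems. Eisenbrand and Rothvo\ss~\cite{ER08,ER09} proved inapproximability results, including for the one-sided version that arises here, and applied them to response times and mixing sets. The idea of expressing logical constraints through the residues of one large integer comes from this line of work. On its own it yields NP-hardness. Our addition is that buffers and start-up costs force an alternation of quantifiers.

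PSPACE-completeness is known for other perpetual scheduling problems, such as periodic optimization problems~\cite{Orl81}, cyclic routing~\cite{HO15} and pinwheel scheduling~\cite{Fot26}. The control of stochastic multiclass queueing networks is EXP-complete~\cite{PT99}. Those problems involve a choice among tasks or routes, while ours has a single flow and a single route. Two further ideas that we use have precedents. Replacing a universal quantifier by an average is due to Papadimitriou~\cite{Pap85}, and laying out truth assignments along the time axis appears in~\cite{Kaw10,FIS20}.

Our proofs rely on two outside results only. Deciding the truth of a quantified Boolean formula in 3-CNF is PSPACE-complete~\cite{SM73}, and nondeterministic polynomial space equals PSPACE~\cite{Sav70}.

\section{Problem formulation}
\label{sec:model}

We use the fluid model of~\cite{MEB16}, with functions $F_1,\ldots,F_n$ in series.

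\subsection{Input and service model}

Requests enter at a constant rate $r$. At time $t$, function $F_i$ has $m_i(t)\in\{0,1,2,\ldots\}$ machines of nominal speed $\ns{i}$. Each $m_i$ is right-continuous, with finitely many jumps in any bounded interval. The \emph{capacity} $c_i$ and the measurable \emph{service rate} $s_i$ satisfy
\[
0\le s_i(t)\le c_i(t):=m_i(t)\ns{i}.
\]
We put $c_0=s_0=r$ and $S_i(t)=\int_0^t s_i$. The \emph{queue length} is $q_i=S_{i-1}-S_i$, and the \emph{lag} of $F_i$ is
\[
L_i(t)=rt-S_i(t)=q_1(t)+\cdots+q_i(t).
\]
A request that leaves the chain at time $t$ has been delayed by $L_n(t)/r$. The E2E deadline $\Dmax$ therefore amounts to $L_n(t)\le H:=r\Dmax$.

\subsection{Cost model}

A machine of $F_i$ costs $\jc{i}$ per time unit, and each start is charged as $\Delta_i$ additional time units. A buffer of size $\qmax{i}$ costs $\jq{i}\qmax{i}$ per time unit. Let $U_i(t)$ be the number of machines that $F_i$ starts in $[0,t]$, including the initial ones. The computing cost up to time $t$ and the average cost are
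\begin{align*}
C(t)&=\sum_{i=1}^n\jc{i}\Big(\int_0^t m_i+\Delta_iU_i(t)\Big),\\
J&=\limsup_{t\to\infty}\frac{C(t)}{t}+\sum_{i=1}^n\jq{i}\qmax{i}.
\end{align*}
A pause shorter than $\Delta_i$ costs more than leaving the machine on and idle, so forbidding such pauses would not change the optimum.

\subsection{Problem definition}

An instance $I$ consists of positive rationals $r$, $\Dmax$, $\ns{i}$, $\jc{i}$, $\Delta_i$ and nonnegative rationals $\jq{i}$, written in binary with $|I|$ bits in total. A \emph{schedule} specifies all $m_i$, $s_i$ and $\qmax{i}$. The problem is
\begin{equation}
\label{eq:problem}
\begin{aligned}
\text{minimize }\ & J\\
\text{subject to }\ & L_n(t)\le H,\\
&0\le q_i(t)\le\qmax{i}\quad\text{for all } i \text{ and } t.
\end{aligned}
\end{equation}
Let $J^*$ be its infimum and let $\Jlb=\sum_i\jc{i}r/\ns{i}$. The \emph{overhead} of a schedule is $E=J-\Jlb$, and $E^*=J^*-\Jlb$. To approximate $E^*$ within a factor $\alpha$ is to output a number in $[E^*,\alpha E^*]$.

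Write $\mbar{i}=\lfloor r/\ns{i}\rfloor$ and $\rho_i=r/\ns{i}-\mbar{i}$. A schedule \emph{uses one extra machine} if $m_i(t)\in\{\mbar{i},\mbar{i}+1\}$ for all $i$ and $t$. It need not be periodic. Both designs of~\cite{MEB16} are of this kind. We denote by $\Eone$ the infimum of the overhead over such feasible schedules.

\section{Average behaviour of a schedule}
\label{sec:avg}

Fix a feasible schedule of finite cost. We write $\avg{f}$ for the time average of $f$, $P(\cdot)$ for the fraction of time during which a condition holds, and $V(g)$ for the total variation of $g$ per time unit. The indicator of a condition is $\ind{\cdot}$, and $(x)_+=\max(x,0)$. The \emph{start rate} and the \emph{waste} of $F_i$ are
\[
\nu_i=\lim U_i(t)/t,\qquad w_i=\avg{c_i-s_i},
\]
with $\nu_0=w_0=0$. Each proof below involves finitely many such averages over $[0,t]$, and they stay bounded as $t\to\infty$ because the cost is finite. We take all limits along one sequence of horizons on which they all converge.

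Since the lags are bounded, $\avg{s_i}=r$ and $\avg{c_i}=r+w_i$. Also $V(m_i)\le2\nu_i$. It follows that
\begin{equation}
\label{eq:overhead}
E\ge\sum_{i=1}^n\Big(\frac{\jc{i}}{\ns{i}}w_i+\jc{i}\Delta_i\nu_i+\jq{i}\qmax{i}\Big),
\end{equation}
with equality if every $m_i$ is eventually periodic.

Our main tool says that a difference of capacities across a small buffer is nearly uncorrelated with any slowly varying signal.

\begin{lemma}
\label{lem:balance}
Let $0\le a<b\le n$ and suppose that $S_a-S_b\le Q$ at all times. Let $g$ be piecewise constant with $|g|\le1$. Then
\[
|\avg{g\,(c_a-c_b)}|\le\tfrac12QV(g)+w_a+w_b.
\]
If $g\ge0$, then also $\avg{g\,(c_a-c_b)}\le\frac12QV(g)+w_a$.
\end{lemma}

\begin{proof}
The function $Y=S_a-S_b-Q/2$ satisfies $|Y|\le Q/2$. Integration by parts bounds $|\int_0^t gY'|$ by $Q$ plus $Q/2$ times the variation of $g$ on $[0,t]$. Hence $|\avg{gY'}|\le QV(g)/2$. Both claims follow from
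\[
c_a-c_b=Y'+(c_a-s_a)-(c_b-s_b),
\]
in which the two bracketed terms are nonnegative.
\end{proof}

A first consequence is a bound for a single function. For $h>0$ define
\begin{equation}
\label{eq:f}
f_i(h)=\jc{i}(1-\rho_i)\min\Big\{1,\frac{\Delta_i\ns{i}\rho_i}{h}\Big\}.
\end{equation}

\begin{lemma}
\label{lem:single}
If $L_i\le h$ at all times, then
\[
\frac{\jc{i}}{\ns{i}}w_i+\jc{i}\Delta_i\nu_i\ge f_i(h).
\]
In particular, $E^*\ge\sum_if_i(H)$ for every instance.
\end{lemma}

\begin{proof}
We may assume $\rho_i>0$. Let $A=\avg{(r-c_i)_+}$. Lemma~\ref{lem:balance} with $a=0$, $b=i$ and $g=\ind{m_i\le\mbar{i}}$ gives $A\le h\nu_i$.

When $m_i\le\mbar{i}$ we have $r-c_i\ge\ns{i}\rho_i$, so $P(m_i\le\mbar{i})\le A/(\ns{i}\rho_i)$. At all other times $c_i-r\ge\ns{i}(1-\rho_i)$. With $\theta=A/(\ns{i}\rho_i(1-\rho_i))$ we get
\begin{align*}
w_i&=\avg{(c_i-r)_+}-A\\
&\ge\ns{i}(1-\rho_i)\Big(1-\frac{A}{\ns{i}\rho_i}\Big)-A
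=\ns{i}(1-\rho_i)(1-\theta).
\end{align*}
As $w_i\ge0$, the left side of the claim is at least
\[
\jc{i}(1-\rho_i)\Big((1-\theta)_++\theta\,\frac{\Delta_i\ns{i}\rho_i}{h}\Big)\ge f_i(h).\qedhere
\]
\end{proof}

\section{Switching one extra machine}
\label{sec:equal}

In this section all buffers have the same price $\jq{}$, as in the numerical examples of~\cite{MEB16}. The worst-case loss from using one extra machine is then linear in the length of the chain.

\begin{theorem}
\label{thm:equal}
Suppose that $\jq{i}=\jq{}$ for all $i$, and let
\[
\Elb=\inf_{0<h\le H}\Big(\jq{}h+\sum_{i=1}^nf_i(h)\Big).
\]
Then $\Elb\le E^*\le\Eone\le n\Elb$. For every even $n$ there is such an instance with $E^*\le n+3$ and $\Eone\ge n^2/48$.
\end{theorem}

\paragraph{Example}
The instance has $r=3$, $\Dmax=1$, $\jq{}=1$, $\jc{i}=n$ and $\Delta_i=1/n$. The speeds are $\ns{i}=2$ for odd $i$ and $\ns{i}=6$ for even $i$. Let the whole chain be off for one time unit, let every function serve at rate $6$ for the next, and repeat. The first queue peaks at $3=H$, the other queues stay empty, and no capacity is wasted. Each pair of functions starts four machines every two time units, so $E=n+3$. The odd functions alternate between zero and three machines, although $\mbar{i}=1$.

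\begin{proof}[Proof of Theorem~\ref{thm:equal}]
For a feasible schedule, $h=\sup_tL_n(t)$ is at most $H$ and at most $\sum_i\qmax{i}$. Lemma~\ref{lem:single} and~\eqref{eq:overhead} give $E\ge\Elb$. If the supremum is zero, we let $h\downarrow0$ instead.

\paragraph{Upper bound}
We follow the linear approximation of~\cite{MEB16}, with equal shares of the delay. Fix $h\in(0,H]$. Function $F_i$ serves nothing until time $(i-1)h/(nr)$. If $\rho_i=0$ or $\Delta_i\ns{i}\rho_i\ge h/n$, it then serves at rate $r$ on $\lceil r/\ns{i}\rceil$ machines. Otherwise it works at full capacity with period
\[
T_i=\frac{h}{n\ns{i}\rho_i(1-\rho_i)},
\]
using $\mbar{i}$ machines for a time $(1-\rho_i)T_i$ and then $\mbar{i}+1$ machines for a time $\rho_iT_i$. In both cases
\[
\min\{rt,(i-1)h/n\}\le L_i(t)\le\min\{rt,ih/n\}.
\]
Hence $0\le q_i\le h$ and $L_n\le H$. The waste and starts of $F_i$ cost $f_i(h/n)\le nf_i(h)$, and the buffers cost at most $n\jq{}h$. Thus $\Eone\le n\Elb$.

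\paragraph{Loss in the example}
With one extra machine, the capacities lie in $\{2,4\}$ for odd $i$ and in $\{0,6\}$ for even $i$. So $|c_{i-1}-c_i|\ge2$ for every even $i$. Put $y=12/n$. Consider an interval on which $m_{i-1}$ and $m_i$ are constant, and let $X$ be the integral over it of the unused capacity of these two functions. If $q_i\le y$ at two instants $t<t'$ of the interval, then
\[
y\ge|q_i(t')-q_i(t)|\ge2(t'-t)-X.
\]
So $q_i\le y$ holds for at most $(y+X)/2$ time units of the interval. There are at most $2(\nu_{i-1}+\nu_i)$ maximal such intervals per time unit, whence
\[
P(q_i\le y)\le y(\nu_{i-1}+\nu_i)+\tfrac12(w_{i-1}+w_i).
\]
Since $L_n\le3$, at most $n/4$ queues exceed $y$ at any time, and at least $n/4$ of the even queues do not. By~\eqref{eq:overhead}, $E\ge\sum_i(\nu_i+nw_i/6)$. Summing over even $i$ gives
\[
\frac n4\le\frac{12}{n}\sum_{i=1}^n\nu_i+\frac12\sum_{i=1}^nw_i\le\frac{12}{n}E.\qedhere
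\]
\end{proof}

\section{Design of a hard service chain}
\label{sec:hard}

The previous section shows that it can pay to switch several machines at once. When the prices are arbitrary, it is intractable to find out how much it pays.

\begin{theorem}
\label{thm:hard}
Deciding whether $J^*$ is at most a given rational is PSPACE-hard. For every fixed integer $d\ge1$ and every fixed $\eta>0$, it is PSPACE-hard to approximate $E^*$ within a factor $2^{n^d}$, or within a factor $2^{|I|^{1-\eta}}$.
\end{theorem}

The exponent $1-\eta$ is nearly the best possible. The schedule that never switches, and keeps $\lceil r/\ns{i}\rceil$ machines on, has overhead $\sum_{i:\rho_i>0}\jc{i}(1-\rho_i)$. By Lemma~\ref{lem:single} this is within a factor
\[
\max\Big\{1,\max_{i:\rho_i>0}\frac{H}{\Delta_i\ns{i}\rho_i}\Big\}=2^{O(|I|)}
\]
of $E^*$.

The same construction limits simple schedules without any assumption from complexity theory.

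\begin{theorem}
\label{thm:many}
Let $n=7k$ and let $G\ge12n$ be an integer. There is a chain of $n$ functions, of size polynomial in $n$ and $\log G$, with the following properties. Some feasible schedule has overhead at most $12n$. In every feasible schedule with overhead at most $G$, the count $m_k(t)$ takes at least $2^k$ different values.
\end{theorem}

We first describe the chain and illustrate it with an example. Lemmas~\ref{lem:tests}--\ref{lem:play} then establish its properties, and the two theorems are derived at the end of the section.

\subsection{Construction}

Consider a formula
\[
\Phi=\forall z_1\exists z_2\cdots\forall z_{2k-1}\exists z_{2k}\ \varphi(z),
\]
where $k\ge1$, $z_l\in\{-1,1\}$, and $1$ means true. Here $\varphi$ is a conjunction of $K\ge0$ clauses of three literals each, with repetitions allowed. We view $\Phi$ as a game in which two players set the variables in turn. Let $n=7k+K$, let $G\ge12n$ be an integer, and put
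\begin{gather*}
M=(32\cdot4^kG^2)^2,\qquad N=2M^2,\\
W_l=M^{2k-l}\quad(0\le l\le2k),\qquad\sigma_j=W_{2j-1},\\
r=W_0,\qquad\Dmax=1,\qquad\varepsilon=\frac{1}{M^3r^2N^k}.
\end{gather*}
A word $u\in\{-1,1\}^l$ is encoded by the rate
\[
x(u)=r+u_1W_1+\cdots+u_lW_l.
\]
Different words of the same length have different rates.

The chain starts with $k$ \emph{move functions}. Function $F_j$ is meant to alternate quickly between two rates, one below and one above the current rate of $F_{j-1}$. The direction of the deviation encodes $z_{2j-1}$, and a small correction encodes $z_{2j}$. The schedule may choose the correction freely. It cannot choose the direction, because a small buffer forces both directions to occur. This is the source of the two quantifiers.

The other $6k+K$ functions are \emph{test functions}. With $y_l=x/W_l$, a \emph{test} is one of the following linear functions $\psi(x)$:
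\begin{itemize}
\item for each $l=1,\ldots,2k$, the two \emph{range tests} $2y_0+y_l$ and $2y_0-y_l$,
\item for each $l=1,\ldots,2k$, the \emph{parity test} $2y_0+\frac M2(y_0+y_l)$,
\item for each clause on variables $z_a,z_b,z_c$, the \emph{clause test} $2y_0\pm y_a\pm y_b\pm y_c$, with a minus sign for each negated literal.
\end{itemize}
The \emph{residue} of $\psi$ at $x$ is $\psi(x)\bmod M\in[0,M)$. We say that $x$ \emph{passes} the test if the residue is less than $M/4$.

Write $\psi(x)=M\tau x$. Then $|\tau|<1$, and $Mr\tau=\psi(r)$ is an integer. The function $F_i$ that represents $\psi$ has speed $\ns{i}=1/(2-\tau)\in(\frac13,1)$. For an integer $x$ we have $x/\ns{i}=2x-\psi(x)/M$, and so
\begin{equation}
\label{eq:ceil}
\Big\lceil\frac{x}{\ns{i}}\Big\rceil-\frac{x}{\ns{i}}=\frac{\psi(x)\bmod M}{M}.
\end{equation}
Thus the residue measures how much of its last machine $F_i$ leaves idle when it serves at rate $x$.

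\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccc}
\hline\hline
 & $\bar s$ & $\hat w$ & $\hat\nu$ & $\hat q$\\
\hline
move function $F_j$ & $W_{2j}$ & $\varepsilon$ & $MN^j$ & $\sigma_jN^{-j}$\\
test function & $1/(2-\tau)$ & $1/M$ & $rN^k$ & $\varepsilon$\\
\hline\hline
\end{tabular}
\caption{Speeds, and allowances for waste, starts and buffer.}
\label{tab:param}
\end{table}

The prices are derived from the allowances in Table~\ref{tab:param} by
\[
\jc{i}=\frac{\ns{i}}{\hat w_i},\qquad\Delta_i=\frac{\hat w_i}{\ns{i}\hat\nu_i},\qquad\jq{i}=\frac1{\hat q_i}.
\]
With this choice,~\eqref{eq:overhead} reads
\begin{equation}
\label{eq:budget}
E\ge\sum_{i=1}^n\Big(\frac{w_i}{\hat w_i}+\frac{\nu_i}{\hat\nu_i}+\frac{\qmax{i}}{\hat q_i}\Big).
\end{equation}
Every parameter has $O(k(k+\log G))$ bits and is computable in time polynomial in $n$ and $\log G$. For $1\le j\le k$ we write $\delta_j=c_j-c_{j-1}$.

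\paragraph{Example}
Take $k=1$ and, for readability only, $M=100$, so that $r=10000$. At the input rate itself, the parity test for $l=1$ has residue $52$, and about half a machine idles. The chain therefore prefers to oscillate. The clause $\neg z_1\vee z_2\vee z_2$ gives the test $2y_0-y_1+2y_2$. At the rates $x(-1,-1)=9899$ and $x(1,1)=10101$, which satisfy the clause, its function wastes about $1\%$ and $3\%$ of a machine. At $x(1,-1)=10099$, which violates the clause, it wastes about $99\%$ of a machine.

\subsection{Rates accepted by the tests}

\begin{lemma}
\label{lem:tests}
(a) If $z\in\{-1,1\}^{2k}$ satisfies $\varphi$, then every test has residue at most $6$ at $x(z)$.

(b) If an integer $x$ with $|x-r|\le r/10$ passes every test, then $x=x(z)$ for some $z\in\{-1,1\}^{2k}$ that satisfies $\varphi$.
\end{lemma}

\begin{proof}
Congruences are modulo $M$ unless another modulus is given. Let $z\in\{-1,1\}^{2k}$ be arbitrary and put $z_0=1$. At $x=x(z)$ we have $y_l\equiv z_l+\theta_l$ with $|\theta_l|\le1/(M-1)$, for $0\le l\le2k$. The tests have integer coefficients in the $y_l$. Hence, modulo $M$,
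\begin{itemize}
\item a range test is within $3/(M-1)$ of $1$ or $3$,
\item a parity test is within $(M+2)/(M-1)$ of $2$, because $\frac M2(1+z_l)\equiv0$,
\item a clause test is within $5/(M-1)$ of $1$, $3$ or $5$ if $z$ satisfies the clause, and of $-1$ otherwise.
\end{itemize}
This proves (a). It also shows that $x(z)$ fails the test of any clause that $z$ violates.

For (b), note that $0.9\le y_0\le1.1$. By downward induction on $l$ we find signs $z_{l+1},\ldots,z_{2k}$ such that
\begin{equation}
\label{eq:digits}
x\equiv\sum_{i>l}z_iW_i\pmod{W_l}.
\end{equation}
For $l=2k$ this says that $x$ is an integer. Suppose it holds for some $l\ge1$, and write $x=eW_l+\sum_{i>l}z_iW_i$ with $e$ an integer. Then $y_l=e+\theta$ with $|\theta|\le1/(M-1)$.

The residues $v$ and $v'$ of $2y_0+y_l$ and $2y_0-y_l$ satisfy $v+v'\equiv4y_0$ and $0\le v+v'<M/2$. So $v+v'=4y_0$, and
\[
y_l\equiv v-2y_0\in[-2.2,\,2.2].
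\]
Therefore $e$ is congruent to $0$, $\pm1$ or $\pm2$. The parity test equals
\[
\tfrac M2(1+e)+2y_0+\tfrac M2(y_0-1+\theta).
\]
If $e$ were even, this would lie within $3+M/20$ of an odd multiple of $M/2$, and $x$ would fail the test. As $M$ is even, we conclude that $e\equiv z_l$ for some $z_l\in\{-1,1\}$. This gives~\eqref{eq:digits} for $l-1$.

For $l=0$ we obtain $x\equiv x(z)\pmod r$. Both numbers are within $r/10$ of $r$, so they are equal. Since $x$ passes the clause tests, $z$ satisfies $\varphi$.
\end{proof}

\subsection{A cheap schedule for a true formula}

\begin{lemma}
\label{lem:true}
If $\Phi$ is true, then some feasible periodic schedule has $E\le12n$.
\end{lemma}

\begin{proof}
Fix a winning strategy of the existential player. We define nested time intervals, called \emph{phases}. The phases of depth $0$ are the unit intervals between consecutive integers, labelled with the empty word.

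Consider a phase of depth $j-1$ with label $u$, where $j\le k$. Let $z^-$ and $z^+$ be the replies of the strategy to $(u,-1)$ and $(u,1)$. Cut the phase into $N/2$ equal parts, and cut each part into two phases of depth $j$. The first has label $(u,-1,z^-)$ and the second has label $(u,1,z^+)$. Their lengths are in the ratio $(M+z^+):(M-z^-)$.

There are $N^j$ phases of depth $j$ per time unit. Their lengths lie between $N^{-j}(1-1/M)^j$ and $N^{-j}(1+1/M)^j$, hence between $N^{-j}/2$ and $2N^{-j}$.

\paragraph{Move functions}
In a phase of depth $j$ with label $u'$, function $F_j$ has capacity $x(u')$ and uses all of it. This is possible because $x(u')$ is a positive multiple of $W_{2j}$. Within each part, $q_j$ first grows at rate $(M-z^-)W_{2j}$ and then shrinks at rate $(M+z^+)W_{2j}$. By the choice of lengths it returns exactly to zero. Thus $w_j=0$, and since $|\delta_j|\le2\sigma_j$ we may take $\qmax{j}=4\sigma_jN^{-j}=4\hat q_j$.

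Moreover $V(\delta_j)\le4\sigma_jN^j$. This bound doubles when $j$ increases by one, so $V(c_j)\le8\sigma_jN^j$. By periodicity,
\[
\nu_j=\frac{V(c_j)}{2W_{2j}}\le4MN^j=4\hat\nu_j.
\]

\paragraph{Test functions}
Each test function $F_i$ serves at rate $c_k$ on $m_i=\lceil c_k/\ns{i}\rceil$ machines, with $\qmax{i}=0$. Every label of depth $k$ satisfies $\varphi$. By~\eqref{eq:ceil} and Lemma~\ref{lem:tests}(a), $w_i\le6/M=6\hat w_i$. Since $c_k\le2r$, we have $m_i\le6r$. This count changes at most $N^k$ times per time unit, so $\nu_i\le6\hat\nu_i$.

\paragraph{Conclusion}
The deadline is met, since $L_n\le\sum_j4\sigma_jN^{-j}\le r=H$. Equality holds in~\eqref{eq:budget}, and each function contributes at most $12$.
\end{proof}

In this schedule no machine idles while its queue is nonempty, and every pause lasts at least $N^{-k}/2\ge\Delta_i$. Theorems~\ref{thm:hard} and~\ref{thm:many} therefore remain true if these two properties are required of all schedules.

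\subsection{Structure of any cheap schedule}

Now let $\Phi$ be arbitrary, and fix any feasible schedule with $E\le G$. By~\eqref{eq:budget},
\begin{equation}
\label{eq:caps}
w_i\le G\hat w_i,\qquad\nu_i\le G\hat\nu_i,\qquad\qmax{i}\le G\hat q_i.
\end{equation}
The capacity $c_k$ is always an integer, since $\ns{k}=1$. Call an instant \emph{good} if $c_k$ passes every test and $|\delta_j|\le M\sigma_j/20$ for all $j\le k$. Call it \emph{bad} otherwise. Put
\[
\gamma=8G^2/\sqrt M=4^{-k-1}.
\]

\begin{lemma}
\label{lem:good}
(a) At every good instant there is a $z$ satisfying $\varphi$ such that $c_j=x(z_1,\ldots,z_{2j})$ for all $0\le j\le k$.

(b) $P(\bad)\le\gamma$, and $\avg{|\delta_j|\,\ind{\bad}}\le\gamma\sigma_j$ for $1\le j\le k$.
\end{lemma}

\begin{proof}
Since $M\sigma_i=W_{2i-2}$, at a good instant
\[
|c_k-c_j|\le\sum_{i=j+1}^k\frac{W_{2i-2}}{20}\le\frac{W_{2j}}{10}.
\]
The case $j=0$ and Lemma~\ref{lem:tests}(b) give $c_k=x(z)$ with $z$ satisfying $\varphi$. Both $c_j$ and $x(z_1,\ldots,z_{2j})$ are multiples of $W_{2j}$ within $W_{2j}/10$ of $c_k$, so they coincide. This proves (a). For (b) we treat the two causes of bad instants in turn.

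\paragraph{Large deviations}
By~\eqref{eq:caps}, $V(c_j)\le2W_{2j}\nu_j\le2G\sigma_jN^j$ for $1\le j\le k$, while $V(c_0)=0$. Hence $V(\delta_j)\le4G\sigma_jN^j$. For $0<\lambda\le M$, let $g$ be $\delta_j/(\lambda\sigma_j)$ truncated to $[-1,1]$. Then $V(g)\le4GN^j/\lambda$. The product $g\delta_j$ is nonnegative, and it equals $|\delta_j|$ when $|\delta_j|>\lambda\sigma_j$. Lemma~\ref{lem:balance} with $a=j-1$, $b=j$ and $Q=G\sigma_jN^{-j}$ gives
\begin{equation}
\label{eq:tail}
\avg{|\delta_j|\,\ind{|\delta_j|>\lambda\sigma_j}}
\le\frac{2G^2\sigma_j}{\lambda}+2G\varepsilon
\le\frac{3G^2\sigma_j}{\lambda},
\end{equation}
where we used $\sigma_j\ge M\ge\lambda$. Taking $\lambda=M/20$,
\[
P(|\delta_j|>M\sigma_j/20)\le1200G^2/M^2\le27G/M.
\]

\paragraph{Failed tests}
Let $F_i$ be a test function, and put $g=\ind{c_k>c_i}$ and $A=\avg{(c_k-c_i)_+}$. We have $V(g)\le2(\nu_k+\nu_i)\le4GrN^k$ and $S_k-S_i\le nG\varepsilon$. The second part of Lemma~\ref{lem:balance}, together with $3nG^2\le M$, gives
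\[
A\le2nG^2rN^k\varepsilon+G\varepsilon\le MrN^k\varepsilon=\frac1{M^2r}.
\]
The number $(c_k-c_i)/\ns{i}=(2-\tau)c_k-m_i$ is a multiple of $1/(Mr)$. So $c_k-c_i\ge1/(3Mr)$ whenever $c_k>c_i$, and therefore $P(c_k>c_i)\le3/M$.

If instead $c_i\ge c_k$ and $c_k$ fails the test, then~\eqref{eq:ceil} gives $c_i-c_k\ge\ns{i}/4\ge1/12$. On the other hand,
\[
\avg{(c_i-c_k)_+}=A+w_i-w_k\le2G/M.
\]
The test thus fails during a fraction of time at most $3/M+24G/M\le27G/M$.

\paragraph{Conclusion}
Summing over all $n$ functions,
\[
P(\bad)\le27Gn/M\le3G^2/M\le\gamma.
\]
Finally,~\eqref{eq:tail} with $\lambda=\sqrt M$ yields
\[
\avg{|\delta_j|\,\ind{\bad}}\le\sqrt M\sigma_j\frac{3G^2}{M}+\frac{3G^2\sigma_j}{\sqrt M}\le\gamma\sigma_j.\qedhere
\]
\end{proof}

It remains to show that the schedule cannot avoid the moves of an opponent. A \emph{universal strategy} $\pi$ assigns a sign to every word of even length less than $2k$. A word $z$ of length $2j$ \emph{follows} $\pi$ if $z_{2i-1}=\pi(z_1,\ldots,z_{2i-2})$ for all $i\le j$.

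\begin{lemma}
\label{lem:play}
For every universal strategy $\pi$, during a fraction of time at least $\gamma$ we have $c_k=x(z)$ for some $z\in\{-1,1\}^{2k}$ that follows $\pi$ and satisfies $\varphi$.
\end{lemma}

\begin{proof}
Let $\Lambda_j$ be the set of rates $x(u)$ of the words $u$ of length $2j$ that follow $\pi$. Put $p_j=P(c_j\in\Lambda_j)$, so that $p_0=1$.

Fix $1\le j\le k$. Let $g=\pi(u)$ whenever $c_{j-1}=x(u)\in\Lambda_{j-1}$ with $u$ of length $2j-2$, and let $g=0$ when $c_{j-1}\notin\Lambda_{j-1}$. This signal changes only when $c_{j-1}$ does, and then by at most $2$. So $V(g)\le4\nu_{j-1}\le4GMN^{j-1}$. Lemma~\ref{lem:balance} with $a=j-1$, $b=j$ and $Q=G\sigma_jN^{-j}$ gives
\begin{equation}
\label{eq:fair}
\avg{-g\delta_j}\le\frac{G^2\sigma_j}{M}+2G\varepsilon\le\gamma\sigma_j.
\end{equation}
We claim that at every instant
\begin{multline}
\label{eq:pointwise}
-\frac{g\delta_j}{\sigma_j}\ge\frac12\ind{c_{j-1}\in\Lambda_{j-1}}-2\cdot\ind{c_j\in\Lambda_j}\\
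-\Big(\frac12+\frac{|\delta_j|}{\sigma_j}\Big)\ind{\bad}.
\end{multline}
At a bad instant the right side is at most $-|\delta_j|/\sigma_j$. At a good instant with $g=0$ it is at most zero. In both cases the claim holds. At a good instant with $g\ne0$, take $z$ from Lemma~\ref{lem:good}(a). Then $(z_1,\ldots,z_{2j-2})$ follows $\pi$, the next move of $\pi$ is $g$, and
\[
\delta_j/\sigma_j=z_{2j-1}+z_{2j}/M.
\]
If $z_{2j-1}=-g$, the left side of~\eqref{eq:pointwise} is at least $1/2$. If $z_{2j-1}=g$, then $c_j\in\Lambda_j$, so the right side equals $-3/2$, while the left side is at least $-1-1/M$. This proves the claim.

Averaging~\eqref{eq:pointwise} and using~\eqref{eq:fair} and Lemma~\ref{lem:good}(b), we get $\gamma\ge p_{j-1}/2-2p_j-3\gamma/2$. That is, $p_{j-1}\le4p_j+5\gamma$. Iterating from $p_0=1$,
\[
p_k\ge4^{-k}-\tfrac53\gamma>2\gamma.
\]
Since $P(\bad)\le\gamma$, the good instants with $c_k\in\Lambda_k$ fill a fraction of time at least $\gamma$. At each of them, the word $z$ of Lemma~\ref{lem:good}(a) follows $\pi$ and satisfies $\varphi$.
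\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By adding dummy variables and repeating literals, any quantified 3-CNF formula can be put in the form of $\Phi$. Build the chain with $G=13n\,2^{n^d}$, which takes polynomial time.

If $\Phi$ is true, then $E^*\le12n$ by Lemma~\ref{lem:true}. If $\Phi$ is false, there is a universal strategy $\pi$ such that no word of length $2k$ following $\pi$ satisfies $\varphi$. By Lemma~\ref{lem:play} no feasible schedule then has $E\le G$, so $E^*\ge G>2^{n^d}\cdot12n$. Hence $\Phi$ is decided by the question whether $J^*\le\Jlb+12n$, and also by any approximation of $E^*$ within a factor $2^{n^d}$.

These instances have $|I|=O(n^{d+2})$. Given $\eta$, choose $d$ with $(d+2)(1-\eta)<d$. Then $|I|^{1-\eta}\le n^d$ for all large $n$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Take $K=0$, so that $\Phi$ is true and Lemma~\ref{lem:true} applies. Consider a schedule with $E\le G$. For $b\in\{-1,1\}^k$, apply Lemma~\ref{lem:play} to the strategy that plays $b_1,\ldots,b_k$ regardless of the replies. It shows that $m_k=c_k$ takes a value $x(z)$ with $(z_1,z_3,\ldots,z_{2k-1})=b$. Different $b$ give different values.
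\end{proof}

\section{Approximation in polynomial space}
\label{sec:space}

Problem~\eqref{eq:problem} has continuous time, an infinite horizon and no bound on the number of machines. Nevertheless, the class PSPACE in Theorem~\ref{thm:hard} is the right one for its approximation.

\begin{theorem}
\label{thm:space}
Given an instance $I$ and a rational $\eta\in(0,1]$, a number in $[J^*,J^*+\eta]$ can be computed in space polynomial in $|I|$ and the bit length of $\eta$. The same holds for approximating $E^*$ within a factor $1+\eta$.
\end{theorem}

\begin{proof}
A \emph{cycle} is a schedule on $[0,T]$ that obeys the constraints of~\eqref{eq:problem} and ends with empty queues. Its cost is $C(T)/T+\sum_i\jq{i}\qmax{i}$. Repeating a cycle gives a feasible schedule of at most that cost, so no cycle costs less than $J^*$. We show that some cycle on a suitable grid costs little more.

Let $B=1+\sum_i\jc{i}\lceil r/\ns{i}\rceil$, so that $B\ge J^*+1$, and let $\Delta=\max_i\Delta_i$. Start from a feasible schedule with $J\le J^*+\eta/5$ and all $\qmax{i}\le H$. Write $J^{\mathsf c}=\limsup C(t)/t\le B$.

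\paragraph{Finite horizon}
Put $T=\lceil5(3B(\Dmax+\Delta)+1)/\eta\rceil$. Running the machine counts of the window $[a,a+T]$ from scratch costs
\[
\Gamma(a)=C(a+T)-C(a)+\sum_i\jc{i}\Delta_im_i(a).
\]
Since $\int_0^t\Gamma\le TC(t+T)+\Delta C(t)$, some $a$ has $\Gamma(a)\le TJ^{\mathsf c}+\Delta B+1$. On $[0,T]$ define new lags by
\[
\tilde L_i(t)=\min\{L_i(a+t),\ rt,\ r(T-t)\}.
\]
They vanish at both ends. Taking the minimum with a common value preserves the order of the lags and does not increase their differences. So the buffer and deadline constraints still hold.

The new service rate $r-\tilde L_i'(t)$ is almost everywhere equal to $s_i(a+t)$, $0$ or $2r$, according to which term attains the minimum. The third term can do so only in the last $\Dmax$ time units, because $L_i\le H$. During that time we add $\lceil2r/\ns{i}\rceil$ machines to each $F_i$, at a total cost of at most $2B(\Dmax+\Delta)$. The result is a cycle of cost at most $J^*+2\eta/5\le B$.

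\paragraph{Discrete time}
This cycle starts at most $Z=\lceil BT/\min_i(\jc{i}\Delta_i)\rceil$ machines. So each $m_i$ is at most $Z$ and has variation at most $2Z$. Cut $[0,T]$ into slots of length $\xi=1/\lceil10Z\sum_i\jc{i}/\eta\rceil$, and replace $m_i$ in each slot by its maximum there. These maxima are values of $m_i$ at increasing instants, so the number of starts does not grow. The integral of $m_i$ grows by at most $2Z\xi$, and the cost by at most $\eta/5$.

\paragraph{Discrete queues}
Choose a rational $\mu>0$ of polynomial bit length such that $r\xi$, $H$ and all $\ns{i}\xi$ are multiples of $\mu$, and $\mu\sum_i\jq{i}\le\eta/5$. Round each $\qmax{i}$ up to a multiple of $\mu$. At the slot boundaries the constraints are
\begin{gather*}
0\le S_i(t+\xi)-S_i(t)\le m_i(t)\ns{i}\xi,\\
0\le S_{i-1}(t)-S_i(t)\le\qmax{i},\quad S_0(t)-S_n(t)\le H,
\end{gather*}
together with $S_0(t)=rt$, $S_i(0)=0$ and $S_i(T)=rT$. Each of them compares a value, or a difference of two values, with a multiple of $\mu$. They therefore survive when all values $S_i(t)$ at the boundaries are rounded down to multiples of $\mu$. Linear interpolation gives a \emph{grid cycle} of cost at most $J^*+4\eta/5$.

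\paragraph{Conclusion}
A nondeterministic algorithm can decide whether some grid cycle costs at most a given rational. It guesses the buffer sizes, and then guesses $m_i\le Z$ and $S_i$ slot by slot while checking the constraints. Besides the buffer sizes it stores only the slot index, the data of two adjacent slots and the cost so far. All of these have polynomial bit length. By~\cite{Sav70} the test can be made deterministic in polynomial space. A binary search to precision $\eta/5$ proves the first claim.

If all $\rho_i=0$, then $E^*=0$. Otherwise $E^*\ge\sum_if_i(H)>0$ by Lemma~\ref{lem:single}. Applying the first claim with accuracy $\min\{1,\eta\sum_if_i(H)\}$ proves the second.
\end{proof}

\section{Summary}
\label{sec:summary}

We have examined how far the designs of~\cite{MEB16} can be improved within their own model. With equal buffer prices, allowing arbitrary machine counts reduces the optimal overhead by a factor of at most $n$, and sometimes by a factor of order $n$. With arbitrary parameters in binary, approximating the optimal overhead is PSPACE-complete, for every factor from $1+\eta$ up to $2^{n^d}$. There are also chains on which every schedule with such a guarantee needs exponentially many different machine counts. Unless $\mathrm{P}=\mathrm{PSPACE}$, an efficient method that estimates the optimal overhead within such a factor must therefore restrict the instances.

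Our reduction uses exponentially many machines and widely different prices, and it does not settle the complexity when either is bounded. For the exact comparison of $J^*$ with a threshold we have proved PSPACE-hardness, but not membership in PSPACE.

\end{document}
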